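# Testing model specification in approximate Bayesian computation at the edge of the prior

Claude

*Autonomous unpublished manuscript*

**Abstract.** The misspecification test of Ramírez-Hassan and Frazier compares the observed summaries with summaries simulated at the posterior mean, and subtracts one degree of freedom for each parameter. We ask what happens when the true parameter lies on or near the edge of the prior support. The test then over-rejects, and in the worst case each parameter adds a degree of freedom instead of removing one. We prove that adding two degrees of freedom for each nearly binding constraint gives correct asymptotic size, uniformly over the support, and that no smaller integer correction is valid in general. A posterior predictive version of the statistic obeys a similar bound without identification or rank conditions. Both results follow from a new tail inequality for posteriors in the Gaussian location model.

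## 1 Introduction

Approximate Bayesian computation replaces an intractable likelihood by a comparison of observed and simulated summary statistics. Its large-sample behaviour is well understood when the model is correct (Frazier et al., 2018; Li and Fearnhead, 2018), and can be poor when it is not (Frazier et al., 2020).

Diagnostics for misspecification are commonly calibrated by repeating the inference on many artificial data sets (Lemaire et al., 2016; Frazier et al., 2020), or by holding out data (Le Mailloux et al., 2025). Ramírez-Hassan and Frazier (2022) avoid both. With $k_\eta$ summaries and $k_\theta$ parameters, they evaluate a statistic of the type introduced by Hansen (1982) at the posterior mean, and refer it to a $\chi^2_{k_\eta-k_\theta}$ distribution. Their theory places the true parameter in the interior of the prior support. However, priors in this field are typically uniform on a box, or on a set cut out by positivity, ordering or stationarity constraints, and the truth may well be close to the boundary. How many degrees of freedom does the test need then?

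For a minimum distance estimator the answer is at most $k_\eta$, because the minimum cannot exceed the value at the truth; see Perlman (1969) for sharper bounds and Ketz (2019) for a corrected statistic. A posterior mean is pushed away from the boundary, and can fit the data worse than the truth does. We show that the answer for the posterior mean is $k_\eta+k_\theta$. More precisely, $j$ linearly independent binding constraints call for $k_\eta-k_\theta+2j$ degrees of freedom, and $2j$ cannot be replaced by $2j-1$. The corrected test needs no additional simulation, and agrees asymptotically with the original test at interior points.

The closest earlier results concern the truncated Gaussian posteriors that arise as limits at a boundary (Bochkina and Green, 2014). The risk inequality of Hartigan (2004) implies that the limiting statistic has mean at most $k_\eta+k_\theta$. An inequality of Fradelizi (1997) bounds the statistic by $\chi^2_{k_\eta}+2k_\theta$. For singular models, Watanabe (2009) expresses the expectations of related quantities through an exponent of the prior. Our starting inequality, (7) below, is the one behind the results of Hartigan and Watanabe. Our contribution is a chi-squared bound on the whole upper tail, its sharpness, and the resulting tests.

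## 2 Misspecification statistics in approximate Bayesian computation

The data $y=(y_1,\dots,y_n)$ are modelled by $\{P_\theta:\theta\in\Theta\}$, where $\Theta\subset\mathbb R^{k_\theta}$ is compact and convex and carries a prior $\Pi$ with density $\pi$. The summaries $\eta(z)$ have dimension $k_\eta>k_\theta$ and probability limit $b(\theta)$ under $P_\theta$. For a norm distance $d$ and a tolerance $\epsilon_n$, the accept/reject algorithm samples from
$$
\pi_\epsilon\{\theta\mid\eta(y)\}\propto\pi(\theta)\,P_\theta[d\{\eta(z),\eta(y)\}\le\epsilon_n].\tag{1}
$$
We take $\epsilon_n=o(n^{-1/2})$ throughout. The null hypothesis is that $y\sim P_{\theta_0}$ for some $\theta_0\in\Theta$.

Let $\hat\theta$ be the mean of (1), and let $\hat\eta(z)$ be the average summary of $N_n$ pseudo-data sets simulated at $\hat\theta$. Let $\hat V_0$ estimate the asymptotic variance of $n^{1/2}\eta(y)$. The statistic of Ramírez-Hassan and Frazier (2022) is
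$$
\mathcal J=n\{\hat\eta(z)-\eta(y)\}^\top\hat V_0^{-1}\{\hat\eta(z)-\eta(y)\}.
$$

When $\theta$ is not identified, $\hat\theta$ can be far from every value that fits the data. We therefore also consider
$$
\bar{\mathcal J}=\frac n{N_n}\sum_{i=1}^{N_n}\{\eta(z^i)-\eta(y)\}^\top\hat V_0^{-1}\{\eta(z^i)-\eta(y)\}-k_\eta .
$$
Here the $\theta^i$ are independent draws from (1), and each $z^i$ is freshly simulated from $P_{\theta^i}$. Subtracting $k_\eta$ removes the contribution of the simulation noise. This is a squared version of the posterior predictive distance of Lemaire et al. (2016), and a likelihood-free analogue of the posterior mean deviance (Spiegelhalter et al., 2002).

The limits of both statistics are described by a Gaussian location problem. For a possibly improper prior $\nu$ on $\mathbb R^p$, write $\langle\cdot\rangle_x$ for expectation under the probability measure proportional to $\exp(-\|x-\mu\|^2/2)\,\nu(d\mu)$, and define
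$$
m(x)=\langle\mu\rangle_x,\qquad J_\nu(x)=\|x-m(x)\|^2,\qquad \bar J_\nu(x)=\langle\|x-\mu\|^2\rangle_x .
$$
In our applications $\nu$ is the prior distribution of $b(\theta)$, centred at the truth and magnified by $n^{1/2}$. The only property of $\nu$ that we need is that, for some $D\ge0$,
$$
\nu(sA)\ge s^D\nu(A)\quad\text{for all Borel sets }A\text{ and all }0<s\le1.\tag{2}
$$
Volume measure on a $D$-dimensional convex set $K$ containing the origin satisfies (2), because $sK\subset K$. So does every measure that is homogeneous of degree $D$, whether or not its support is convex.

## 3 Tests that remain valid on the boundary

The assumptions and all proofs are in the Appendix. We write $\chi^2_q(1-\alpha)$ for the $1-\alpha$ quantile of $\chi^2_q$, where $q$ need not be an integer. Our first result involves no asymptotics.

**Theorem 1.** *Let $p\ge2$, and let $\nu$ be a nonzero measure on $\mathbb R^p$ that is finite on bounded sets and satisfies (2). If $X\sim N(0,I_p)$, then for every $t\ge p+D$,*
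$$
\mathrm{pr}\{J_\nu(X)\ge t\}\le\mathrm{pr}\{\bar J_\nu(X)\ge t\}\le\mathrm{pr}(\chi^2_{p+D}\ge t).
$$
*This range of $t$ includes $\chi^2_{p+D}(1-\alpha)$ for every $0<\alpha\le1/e$.*

To avoid losing power in the interior, we count the constraints that are nearly binding, in the manner of Andrews and Soares (2010). Suppose that $\Theta$ is a polytope $\{\theta:a_l^\top\theta\le c_l,\ l=1,\dots,L\}$. Choose $\kappa_n\to\infty$ with $\kappa_n=o(n^{1/2})$, and set
$$
\hat\jmath=\operatorname{rank}\{a_l:\ c_l-a_l^\top\hat\theta\le\kappa_nn^{-1/2}\}.
$$
For a box, $\hat\jmath$ is the number of coordinates of $\hat\theta$ that are close to an end of their prior range.

**Theorem 2.** *Let Assumptions 1–4 hold and let $0<\alpha\le1/e$.*

*(i) At every boundary point $\theta_0$ of $\Theta$,*
$$
\lim_{n\to\infty}\mathrm{pr}_{\theta_0}\{\mathcal J>\chi^2_{k_\eta-k_\theta}(1-\alpha)\}>\alpha .
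$$

*(ii) For any convex $\Theta$,*
$$
\limsup_{n\to\infty}\ \sup_{\theta_0\in\Theta}\mathrm{pr}_{\theta_0}\{\mathcal J>\chi^2_{k_\eta+k_\theta}(1-\alpha)\}\le\alpha .
$$

*(iii) If $\Theta$ is a polytope,*
$$
\lim_{n\to\infty}\ \sup_{\theta_0\in\Theta}\mathrm{pr}_{\theta_0}\{\mathcal J>\chi^2_{k_\eta-k_\theta+2\hat\jmath}(1-\alpha)\}=\alpha ,
$$
*and $\mathrm{pr}_{\theta_0}(\hat\jmath=0)\to1$ at every interior point.*

The correction cannot be lowered by even one degree of freedom, whatever the level and the number of constraints.

**Theorem 3.** *Fix $1\le j\le k_\theta$ and $\alpha\in(0,1)$. For every sufficiently large $k_\eta$ there are a model satisfying Assumptions 1–4, with a uniform prior on a cube, and a point $\theta_0$ at which exactly $j$ constraints bind, such that*
$$
\lim_{n\to\infty}\mathrm{pr}_{\theta_0}\{\mathcal J>\chi^2_{k_\eta-k_\theta+2j-1}(1-\alpha)\}>\alpha .
$$

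Assumption 4 requires $b$ to be injective with a Jacobian of full rank. For $\bar{\mathcal J}$ both requirements can be dropped when $b$ is analytic. The number of parameters is then replaced by the exponent in the prior mass condition of Frazier et al. (2018), which is also Assumption 2 of Ramírez-Hassan and Frazier (2022).

**Theorem 4.** *Fix any $\theta_0\in\Theta$, and let Assumptions 1–3 and 5 hold. The limit*
$$
D=\lim_{\xi\downarrow0}\frac{\log\Pi\{\|b(\theta)-b(\theta_0)\|\le\xi\}}{\log\xi}
$$
*exists and lies in $[0,k_\theta]$. The statistic $\bar{\mathcal J}$ converges in distribution, and for $0<\alpha\le1/e$,*
$$
\limsup_{n\to\infty}\mathrm{pr}_{\theta_0}\{\bar{\mathcal J}>\chi^2_{k_\eta+D}(1-\alpha)\}\le\alpha .
$$

Thus $\bar{\mathcal J}$ can be referred to $\chi^2_{k_\eta+k_\theta}$ without knowing which parameters are identified. Unlike Theorem 2, this statement is pointwise in $\theta_0$. The larger critical values do not affect the rate at which misspecification is detected.

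**Corollary 1.** *Let Assumptions 1 and 2 hold. Suppose that $\hat V_0$ is positive definite and bounded in probability, and that $n^{1/2}\inf_{\theta\in\Theta}\|\eta(y)-b(\theta)\|\to\infty$ in probability. Then each of the tests above rejects with probability tending to one.*

## 4 Examples

### 4.1 A normal mean at the end of its range

The first example of Ramírez-Hassan and Frazier (2022) has $y_i\sim N(\theta,1)$, a uniform prior on $[-1,1]$, and the sample mean and variance as summaries. At $\theta_0=\pm1$ the limit of $\mathcal J$ is
$$
\{\phi(X_1)/\Phi(X_1)\}^2+X_2^2,
$$
where $X_1,X_2$ are independent standard normal variables with density $\phi$ and distribution function $\Phi$. At the nominal 5% level, quadrature gives rejection probabilities of about 0.17, 0.06 and 0.02 with one, two and three degrees of freedom. Three are needed, although there are only two summaries.

### 4.2 Ordered parameters

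Order constraints are common in population genetics, where the parameters include successive divergence times. Let $y_i\sim N\{(\theta^\top,0)^\top,I_{k_\eta}\}$, and take the sample mean as the summary. Let the prior be uniform on $\{0\le\theta_1\le\dots\le\theta_{k_\theta}\le1\}$, and let $\theta_0=(1/2,\dots,1/2)^\top$.

**Proposition 1.** *In this model the limit $J$ of $\mathcal J$ satisfies*
$$
E|J-(k_\eta+k_\theta)|\le(2k_\eta+k_\theta)^{1/2}+2\{k_\theta(1+\log k_\theta)\}^{1/2}.
$$

If $k_\theta\to\infty$ with $k_\eta=O(k_\theta)$, then $J=k_\eta+k_\theta+o_P(k_\theta)$. The limiting probability that the original test rejects this correct model therefore tends to one. The same is true with $k_\eta+ck_\theta$ degrees of freedom for any fixed $c\in[-1,1)$.

### 4.3 A parameter whose sign is not identified

Change the model of Section 4.1 to $y_i\sim N(\theta^2,1)$. The posterior is symmetric, so $\hat\theta=0$. At $\theta_0=1/2$ we have $\mathcal J/n\to1/16$ in probability, and no fixed critical value is valid for $\mathcal J$. Theorem 4 applies to $\bar{\mathcal J}$, with $D=1$ if $\theta_0\ne0$ and $D=1/2$ if $\theta_0=0$.

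## 5 Application: critical values for the exchange rate study

Ramírez-Hassan and Frazier (2022) fit a five-parameter g-and-k model to three exchange rate series, using twelve summaries. They refer $\mathcal J$ to $\chi^2_7$, whose 5% critical value is 14.07. Their credible intervals for the scale parameter are about 0.25 wide and begin within 0.01 of zero, its natural boundary.

Under the conditions of Theorem 2, the critical value becomes 16.92 with one nearly binding constraint, 19.68 with two, and at most 27.59. In these dimensions, the construction used for Theorem 3 gives correctly specified models in which the limit of $\mathcal J$ has mean above 16. The values of the statistic are not reported in that study, so we make no claim about whether its rejections survive the correction.

## A Appendix

### A.1 Maintained assumptions

Whenever a simulation model is involved, we write $p=k_\eta$ and $k=k_\theta$.

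**Assumption 1.** The set $\Theta$ is compact and convex with nonempty interior. The density $\pi$ is continuous and strictly positive on $\Theta$.

**Assumption 2.** The map $b$ is continuous. Under $P_\theta$, the vector $n^{1/2}\{\eta(z)-b(\theta)\}$ has a density $f_{n,\theta}$. For some $\gamma>p+2$ and some continuous positive definite $V(\theta)$,
$$
\sup_{\theta\in\Theta}\ \sup_{w\in\mathbb R^p}(1+\|w\|)^\gamma\,\bigl|f_{n,\theta}(w)-\phi\{w;V(\theta)\}\bigr|\to0,
$$
where $\phi(\cdot\,;V)$ is the $N(0,V)$ density.

**Assumption 3.** We have $0<\epsilon_n=o(n^{-1/2})$ and $N_n\to\infty$. For every sequence $\theta_n\in\Theta$, $\hat V_0-V(\theta_n)\to0$ in probability under $P_{\theta_n}$.

**Assumption 4.** The map $b$ is continuously differentiable on a neighbourhood of $\Theta$. On $\Theta$ it is injective and its Jacobian has rank $k$.

**Assumption 5.** The set $\Theta$ is a polytope, and $b$ and $\pi$ extend to real analytic functions on a neighbourhood of $\Theta$. Moreover, $V(\theta)=V(\theta_0)$ whenever $b(\theta)=b(\theta_0)$.

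Assumption 2 is a local limit condition, and so is stronger than a central limit theorem. It holds exactly for Gaussian sample means. The condition on $V$ in Assumption 5 is automatic if parameter values with the same $b(\theta)$ give the same distribution for the data. If the normalizing constant in (1) is zero, we reject by convention.

### A.2 Proof of Theorem 1

For real $q\ge2$ and $\lambda\ge0$, let $f_q$ and $\bar F(\cdot\,;q,\lambda)$ be the density and survival function of the chi-squared distribution with $q$ degrees of freedom and noncentrality $\lambda$. The density is log-concave; see Yu (2011). The Poisson mixture representation shows that $\bar F(\tau;q,\lambda)$ is continuously differentiable in its three arguments when $\tau>0$. Put $\ell(\rho)=\rho\log\rho/(\rho-1)$, with $\ell(1)=1$.

**Lemma 1.** *Let $\tau>0$ and $\rho=f_{q+2}(\tau)/f_q(\tau)$. Then*
$$
\partial_\lambda\bar F(\tau;q,\lambda)=\rho f_q(\tau),\qquad\partial_q\bar F(\tau;q,\lambda)\ge\ell(\rho)f_q(\tau).
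$$
*If $\tau\ge q+\lambda$, then $\rho\ge1$.*

*Proof.* The Laplace transform of $f_q$ at $a$ is $(1+2a)^{-q/2}\exp\{-\lambda a/(1+2a)\}$. By Frullani's integral, the transform of
$$
G(u)=\frac12\int_u^\infty r^{-1}e^{-r/2}\,dr
$$
is $\log(1+2a)/(2a)$ for $a>-1/2$. Comparing transforms gives
$$
\partial_\lambda\bar F=f_{q+2},\qquad\partial_q\bar F=f_q*G,\qquad\tau f_q(\tau)=qf_{q+2}(\tau)+\lambda f_{q+4}(\tau).\tag{3}
$$
The first identity is the first claim.

For $u\ge0$ let $g(u)=e^{-u/2}f_q(\tau-u)/f_q(\tau)$. The densities $f_{q+2}$ and $f_{q+4}$ are the convolutions of $f_q$ with $e^{-u/2}/2$ and $ue^{-u/2}/4$, so
$$
\int_0^\infty g(u)\,du=2\rho,\qquad\int_0^\infty ug(u)\,du=4f_{q+4}(\tau)/f_q(\tau).
$$
Let $g_0(u)=e^{-u/(2\rho)}$, which has the same integral as $g$. The function $\log(g/g_0)$ is concave and vanishes at zero. Hence, for some $u_0>0$, the difference $g-g_0$ is nonnegative before $u_0$ and nonpositive after it. For any decreasing $\omega$ for which the integrals exist,
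$$
\int_0^\infty(g-g_0)\,\omega=\int_0^\infty(g-g_0)\{\omega-\omega(u_0)\}\ge0.\tag{4}
$$

The function $\omega(u)=e^{u/2}G(u)=\frac12\int_0^\infty(r+u)^{-1}e^{-r/2}\,dr$ is decreasing. By (3) and (4),
$$
\frac{\partial_q\bar F(\tau;q,\lambda)}{f_q(\tau)}=\int_0^\infty g\,\omega\ge\int_0^\infty e^{-u(1/\rho-1)/2}G(u)\,du=\ell(\rho).
$$
Finally, $\omega(u)=-u$ in (4) gives $f_{q+4}(\tau)\le\rho^2f_q(\tau)$. Then (3) gives $\tau\le q\rho+\lambda\rho^2$, so $\rho<1$ implies $\tau<q+\lambda$. ∎

The next lemma is the main step. Its case $v=0$ is a known monotonicity property of gamma tails (Pinelis, 2021).

**Lemma 2.** *Let $p\ge2$, $X\sim N(0,I_p)$ and $\|v\|^2\le D$. For $t\ge p+D$,*
$$
\mathrm{pr}\{\|X\|^2+D+\min(v^\top X,D)\ge t\}\le\mathrm{pr}(\chi^2_{p+D}\ge t).\tag{5}
$$

*Proof.* We may assume that $D>0$. Put $\beta=\|v\|^2/D\le1$. We exchange the shift for degrees of freedom continuously, at each stage bounding the minimum by the best convex combination of its two arguments. For $0\le s\le D$ and $0\le w\le1$, set
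$$
q=p+D-s,\qquad\lambda=(1-w)^2\beta s/4,\qquad\tau=t-(1+w)s+\lambda,
$$
$$
\Psi(s,w)=\bar F(\tau;q,\lambda),\qquad M(s)=\min_{0\le w\le1}\Psi(s,w).
$$
The function $M$ is continuous, and $M(0)$ is the right side of (5). For every $w$,
$$
\|X\|^2+D+\min(v^\top X,D)\le\|X+(1-w)v/2\|^2+(1+w)D-(1-w)^2\beta D/4,
$$
so the left side of (5) is at most $M(D)$. It suffices to show that $M$ is nonincreasing.

Fix $s\in(0,D)$. At $w=0$ we have $\tau\ge q+\lambda>0$, so $M(s)<1$. Any minimizing $w$ therefore has $\tau>0$. Fix such a $w$, let $\rho$ be as in Lemma 1, and put $\sigma=(1-w)\beta(\rho-1)/2$. The chain rule and Lemma 1 give
$$
\partial_w\Psi=s(1-\sigma)f_q(\tau),\qquad\partial_s\Psi\le\Bigl\{1+w+\frac{(1-w)\sigma}2-\ell(\rho)\Bigr\}f_q(\tau).\tag{6}
$$
If $w=1$, then $\partial_w\Psi>0$, which contradicts minimality. Two cases remain.

If $w=0$, then $\sigma\le1$ by minimality, and $\rho\ge1$ by Lemma 1. Since $\log\rho\ge2(\rho-1)/(\rho+1)$ for $\rho\ge1$,
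$$
\frac\sigma2\le\min\Bigl(\frac{\rho-1}4,\frac12\Bigr)\le\frac{\rho-1}{\rho+1}\le\ell(\rho)-1.
$$

If $0<w<1$, then $\sigma=1$. Hence $\rho>1$ and $(1-w)/2\ge1/(\rho-1)$. Since $\rho\log\rho\ge2\rho-e$ for all $\rho>0$,
$$
1+w+\frac{1-w}2=2-\frac{1-w}2\le\frac{2\rho-3}{\rho-1}\le\ell(\rho).
$$

In both cases (6) gives $\partial_s\Psi\le0$. As $M(s')-M(s)\le\Psi(s',w)-\Psi(s,w)$, the upper right Dini derivative of $M$ is nonpositive throughout $(0,D)$. A continuous function with this property is nonincreasing. ∎

*Proof of Theorem 1.* By (2), $\nu(\|\mu\|\le R)\le R^D\nu(\|\mu\|\le1)$ for $R\ge1$. The integrals below are therefore finite and may be differentiated under the integral sign. Let
$$
I(s)=\int\exp(-\|x-\mu/s\|^2/2)\,\nu(d\mu).
$$
Condition (2) gives $I(s)\ge s^DI(1)$ for $s\le1$, so $I'(1)\le DI(1)$. That is,
$$
\langle\|\mu\|^2\rangle_x\le D+x^\top m(x).\tag{7}
$$

Put $v=-m(0)$. Taking $x=0$ in (7) gives $\|v\|^2\le D$. Since the left side of (7) is nonnegative, $-x^\top m(x)\le D$. The derivative of $s\mapsto x^\top m(sx)$ is a posterior variance, so also $-x^\top m(x)\le v^\top x$. Using Jensen's inequality and then (7),
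$$
J_\nu(x)\le\bar J_\nu(x)\le\|x\|^2+D-x^\top m(x)\le\|x\|^2+D+\min(v^\top x,D).\tag{8}
$$
Lemma 2 now gives the tail bound. Lemma 2 in dimension two with $v=0$ gives $\mathrm{pr}(\chi^2_q\ge q)\ge\mathrm{pr}(\chi^2_2\ge2)=1/e$ for all $q\ge2$. This proves the last assertion. ∎

We record a consequence for later use. If equality holds in (2), in any dimension $p\ge1$, then equality holds in (7). Also $\operatorname{div}m(x)=\langle\|\mu\|^2\rangle_x-\|m(x)\|^2$, and (7) shows that these functions grow at most polynomially. Gaussian integration by parts gives $E\{\operatorname{div}m(X)\}=E\{X^\top m(X)\}$. Hence
$$
E\|m(X)\|^2=D,\qquad EJ_\nu(X)=p+D-2E\{X^\top m(X)\}.\tag{9}
$$

### A.3 Proofs of the remaining results

Let $y\sim P_{\theta_n}$ with $\theta_n\to\theta_*$, possibly along a subsequence. Put $V_*=V(\theta_*)$ and
$$
\mu_n(\theta)=n^{1/2}V_*^{-1/2}\{b(\theta)-b(\theta_n)\},\qquad X_n=n^{1/2}V_*^{-1/2}\{\eta(y)-b(\theta_n)\}.
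$$
By Assumption 2, $X_n$ converges in distribution to $X\sim N(0,I_p)$. Let $\nu_n$ be the image of $C_n\Pi$ under $\mu_n$, for constants $C_n>0$ to be chosen. Fix $r$ with $2<r<\gamma-p$.

**Lemma 3.** *Let Assumptions 1–3 hold, and suppose that:*

*(a) $\nu_n$ converges vaguely to a nonzero measure $\nu$;*

*(b) $\nu_n(\|\mu\|\le R)\le CR^p$ for all $R\ge1$ and all large $n$;*

*(c) $V(\theta)=V_*$ whenever $b(\theta)=b(\theta_*)$.*

*Then, for every continuous $g$ with $|g(\mu)|\le C(1+\|\mu\|^r)$, the mean of $g\{\mu_n(\theta)\}$ under (1) is $\langle g\rangle_{X_n}+o_P(1)$. Moreover, $\bar{\mathcal J}=\bar J_\nu(X_n)+o_P(1)$.*

*Proof.* Let $W=n^{1/2}V_*^{-1/2}\{\eta(z)-b(\theta)\}$ with $z\sim P_\theta$. When $X_n=x$, the acceptance probability in (1) is proportional to $L_n(\theta,x)$, the average of the density of $W$ over the set $x-\mu_n(\theta)+U_n$. Here $U_n$ is the rescaled acceptance region, which does not depend on $\theta$ and shrinks to the origin.

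Restrict $x$ to a compact set. By Assumption 2, $L_n(\theta,x)\le C\{1+\|\mu_n(\theta)\|\}^{-\gamma}$ for large $n$. Summing (b) over dyadic shells shows that the region $\|\mu_n(\theta)\|>R$ contributes $O(R^{p+r-\gamma})$, uniformly in $n$, to
$$
C_n\int g\{\mu_n(\theta)\}L_n(\theta,x)\,\Pi(d\theta).\tag{10}
$$
On the region $\|\mu_n(\theta)\|\le R$ we have $b(\theta)\to b(\theta_*)$ uniformly. By (c) and compactness, $V(\theta)\to V_*$ there, and so $L_n(\theta,x)-\phi\{x-\mu_n(\theta);I_p\}\to0$ uniformly. By (a), expression (10) converges to $\int g(\mu)\phi(x-\mu;I_p)\,\nu(d\mu)$, uniformly on compact sets of $x$. Dividing by the case $g=1$ proves the first claim.

Given $y$, the vectors
$$
n^{1/2}V_*^{-1/2}\{\eta(z^i)-\eta(y)\}=\mu_n(\theta^i)-X_n+W^i
$$
are independent and identically distributed. By Assumption 2, given $\theta^i$ and uniformly in it, $W^i$ has mean $o(1)$, second moment matrix $V_*^{-1/2}V(\theta^i)V_*^{-1/2}+o(1)$, and a bounded $r$th moment. By the first claim, the posterior $r$th moment of $\|\mu_n\|$ is $O_P(1)$. In particular, the posterior concentrates where $V(\theta)$ is close to $V_*$.

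The squared norms of these vectors therefore have conditional mean $\bar J_\nu(X_n)+p+o_P(1)$. Their conditional moments of order $r/2>1$ are $O_P(1)$, so the weak law of large numbers applies. Replacing $V_*$ by $\hat V_0$ multiplies their average by $1+o_P(1)$. This proves the second claim. ∎

*Proof of Theorem 2.* We first find the limit of $\mathcal J$ along an arbitrary sequence $\theta_n$. Pass to a subsequence on which $\theta_n\to\theta_*$. By Blaschke's selection theorem, we may also assume that the convex sets $K_n=n^{1/2}(\Theta-\theta_n)$ converge locally to a closed convex set $K$. This set contains $\Theta-\theta_*$, so it contains the origin and has nonempty interior. The indicators of $K_n$ converge almost everywhere to that of $K$.

Put $h=n^{1/2}(\theta-\theta_n)$ and $B=V_*^{-1/2}\nabla b(\theta_*)$. Assumption 4 and compactness give $c\|h\|\le\|\mu_n(\theta)\|\le C\|h\|$ on $\Theta$, with $c>0$. They also give $\mu_n(\theta)-Bh\to0$ uniformly for bounded $h$. With $C_n=n^{k/2}$, the conditions of Lemma 3 hold, and $\nu$ is a multiple of $k$-dimensional volume on $BK$.

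By Lemma 3, the posterior second moment of $h$ is $O_P(1)$. Hence $\hat h=n^{1/2}(\hat\theta-\theta_n)=O_P(1)$, and the posterior mean of $\mu_n(\theta)-Bh$ is $o_P(1)$. Therefore
$$
\mu_n(\hat\theta)=B\hat h+o_P(1)=m(X_n)+o_P(1).
$$
Assumption 2 and $N_n\to\infty$ give $\hat\eta(z)=b(\hat\theta)+o_P(n^{-1/2})$. Thus $\mathcal J=J_\nu(X_n)+o_P(1)$, which converges in distribution to $J_\nu(X)$.

For (i), take $\theta_n=\theta_0$. The sets $K_n$ increase, so no subsequence is needed, and $K$ is a closed convex cone other than $\mathbb R^k$. Let $X'$ be the projection of $X$ on the range of $B$. Then $J_\nu(X)$ is the sum of $\|X'-m(X')\|^2$ and an independent $\chi^2_{p-k}$ variable. Since $m$ takes values in $BK$, the first term is positive whenever $X'\notin BK$. This event has positive probability, which proves (i).

For (ii), choose $\theta_n$ to come within $1/n$ of the supremum, and start from a subsequence that attains the limit superior. The measure $\nu$ satisfies (2) with $D=k$. Theorem 1 and the portmanteau theorem give the result.

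For (iii), choose $\theta_n$ in the same way. Assume in addition that $n^{1/2}(c_l-a_l^\top\theta_n)\to s_l\in[0,\infty]$ for every $l$. Then
$$
K=\{h:\ a_l^\top h\le s_l\text{ whenever }s_l<\infty\}.
$$
Let $j=\operatorname{rank}\{a_l:s_l<\infty\}$. The set $BK$ is invariant under translation by a subspace $T$ of dimension $k-j$. So, up to a constant, $\nu$ is the product of Lebesgue measure on $T$ and the $j$-dimensional volume $\nu'$ on $BK\cap T^\perp$. It follows that $J_\nu(X)=J_{\nu'}(X'')$, where $X''$ is the projection of $X$ on $T^\perp$, a space of dimension $p-k+j$.

If $j=0$, this variable is exactly $\chi^2_{p-k}$. If $j\ge1$, Theorem 1 applies in dimension $p-k+j\ge2$ with $D=j$. In both cases
$$
\mathrm{pr}\{J_\nu(X)\ge\chi^2_{p-k+2j}(1-\alpha)\}\le\alpha .
$$
Since $\hat h=O_P(1)$ and $\kappa_n\to\infty$, we have $\hat\jmath\ge j$ with probability tending to one. The limit superior in (iii) is therefore at most $\alpha$. At a fixed interior point, $\kappa_n=o(n^{1/2})$ gives $\hat\jmath=0$ with probability tending to one, and the rejection probability tends to $\alpha$. ∎

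*Proof of Theorem 3.* Let $y_i\sim N\{b(\theta),I_p\}$, use the sample mean as the summary, and take $\hat V_0=I_p$. Let the prior be uniform on $[0,1]^k$, and for $\delta>0$ put
$$
b(\theta)=(\theta_1+\dots+\theta_j,\ \delta\theta_2,\dots,\delta\theta_j,\ \theta_{j+1},\dots,\theta_k,\ 0,\dots,0)^\top .
$$
Let the first $j$ coordinates of $\theta_0$ be zero and the others $1/2$. By the preceding proof, $\mathcal J$ converges in distribution to a continuously distributed variable $J_\delta=J_\nu(X)$.

Under Lebesgue measure on $[0,\infty)^j$, the sum of the coordinates has density proportional to $s^{j-1}$. Define
$$
\Lambda(x)=\int_0^\infty s^{j-1}e^{xs-s^2/2}\,ds,\qquad m_j=(\log\Lambda)',\qquad A=\{X_1-m_j(X_1)\}^2.
$$
By dominated convergence in the integrals defining $m$, as $\delta\downarrow0$ the variable $J_\delta$ converges pointwise to the sum of $A$ and an independent $\chi^2_q$ variable, where $q=p-k+j-1$.

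We claim that $EA>j$. Write $\Lambda(x)\Lambda(-x)$ as a double integral in $(s,s')$, and substitute $\xi=s-s'$ and $u=ss'$. This gives
$$
e^{-x^2/2}\Lambda(x)\Lambda(-x)=\int_{\mathbb R}e^{-(\xi-x)^2/2}\psi(\xi)\,d\xi,\qquad\psi(\xi)=\int_0^\infty\frac{u^{j-1}e^{-u}}{(\xi^2+4u)^{1/2}}\,du .
$$
The function $\psi$ is bounded, even and decreases to zero in $|\xi|$, so it is a mixture of indicators of symmetric intervals. Its Gaussian convolution therefore has a negative derivative at every $x>0$. Taking logarithmic derivatives gives $m_j(x)-m_j(-x)<x$ for $x>0$. Hence
$$
2E\{X_1m_j(X_1)\}=E[X_1\{m_j(X_1)-m_j(-X_1)\}]<1 .
$$
Applying (9) to the measure $s^{j-1}\,ds$ on the half-line gives $EA=1+j-2E\{X_1m_j(X_1)\}>j$.

Let $t_q=\chi^2_{q+j}(1-\alpha)$, which is the critical value in the statement. The density of $(\chi^2_q-q)/(2q)^{1/2}$ converges uniformly to $\phi$. By dominated convergence, for any integrable $Y\ge0$ independent of $\chi^2_q$,
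$$
(2q)^{1/2}\{\mathrm{pr}(\chi^2_q+Y>t_q)-\mathrm{pr}(\chi^2_q>t_q)\}\to\phi\{\Phi^{-1}(1-\alpha)\}\,EY\qquad(q\to\infty).
$$
Apply this with $Y=A$ and with $Y\sim\chi^2_j$, and subtract. Since $EA>j$, we obtain $\mathrm{pr}(\chi^2_q+A>t_q)>\alpha$ for all large $q$. For any such $q$, Fatou's lemma gives $\mathrm{pr}(J_\delta>t_q)>\alpha$ for all small $\delta$. ∎

*Proof of Theorem 4.* We use the following result of Comte, Lion and Rolin (2000). The volume of the fibres of a globally subanalytic family, where finite, is a polynomial in globally subanalytic functions of the parameter and their logarithms. Globally subanalytic functions of one variable have convergent Puiseux expansions. So for a scalar parameter $\xi\downarrow0$, the volume either vanishes for all small $\xi$ or is asymptotic to
$$
c\,\xi^a|\log\xi|^i\tag{11}
$$
for some $c>0$, rational $a$ and integer $i\ge0$.

Put $\tilde b(\theta)=V(\theta_0)^{-1/2}\{b(\theta)-b(\theta_0)\}$. For a bounded box or ball $Q$, the probability $\Pi(\tilde b\in\xi Q)$ is the volume of
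$$
\{(\theta,u):\ \theta\in\Theta,\ 0\le u\le\pi(\theta),\ \tilde b(\theta)\in\xi Q\}.
$$
By Assumption 5 this family is globally subanalytic, so the result applies.

In particular, $F(\xi)=\Pi(\|\tilde b\|\le\xi)$ has the form (11). Since $\tilde b$ is Lipschitz and $\Theta$ is convex, $c'\xi^k\le F(\xi)\le1$ for small $\xi$. By equivalence of norms, the exponent $a$ of $F$ is the limit $D$ in the statement, and $0\le D\le k$. As $D<p$, the function $F(\xi)/\xi^p$ is within constant factors of a decreasing function on $(0,\infty)$. Therefore
$$
F(R\xi)\le CR^pF(\xi)\qquad(R\ge1,\ \xi>0).\tag{12}
$$

Define $\nu^\xi(A)=\Pi(\tilde b\in\xi A)/F(\xi)$. By (12), these measures are vaguely relatively compact. For each bounded box $Q$, the function $\nu^\xi(Q)$ is bounded, and is either eventually zero or asymptotic to a ratio of two expressions (11). It therefore converges as $\xi\downarrow0$. Any two vague limit points agree on the boxes that are continuity sets for both, and so coincide. Thus $\nu^\xi$ converges vaguely to a measure $\nu$, which gives mass at least one to the closed unit ball.

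Letting $\xi\downarrow0$ in the identity of measures $\nu^\xi(s\,\cdot)=\nu^{s\xi}(\cdot)F(s\xi)/F(\xi)$ gives $\nu(sA)=s^D\nu(A)$. Lemma 3 now applies with $\theta_n=\theta_0$ and $C_n=1/F(n^{-1/2})$. Hence $\bar{\mathcal J}$ converges in distribution to $\bar J_\nu(X)$, and Theorem 1 completes the proof. ∎

*Proof of Corollary 1.* By convexity $\hat\theta\in\Theta$, and every $\theta^i$ lies in $\Theta$. By Assumption 2, $n^{1/2}\{\eta(z)-b(\theta)\}$ has uniformly bounded second moments for large $n$. The triangle inequality shows that both $\mathcal J^{1/2}$ and $(\bar{\mathcal J}+p)^{1/2}$ are at least
$$
\|\hat V_0\|^{-1/2}\Bigl\{n^{1/2}\inf_{\theta\in\Theta}\|\eta(y)-b(\theta)\|-O_P(1)\Bigr\},
$$
where $\|\hat V_0\|$ is the operator norm. This diverges, while all the critical values are at most $\chi^2_{p+k}(1-\alpha)$. ∎

*Proof of Proposition 1.* By the proof of Theorem 2, $J=J_\nu(X)$, where $\nu$ is volume on the cone $K=\{(h,0):h_1\le\dots\le h_k\}$. Equality holds in (2) with $D=k$. The metric projection $P_K$ on this cone satisfies $E\|P_KX\|^2=\sum_{i=1}^k1/i\le1+\log k$ (Amelunxen et al., 2014).

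Since $m(x)\in K$, we have $x^\top m(x)\le\|P_Kx\|\,\|m(x)\|$. By (9) and the Cauchy–Schwarz inequality,
$$
EJ\ge p+k-2\{k(1+\log k)\}^{1/2}.
$$
By (8), $J\le Y=\|X\|^2+k+v^\top X$, and $Y$ has mean $p+k$ and variance at most $2p+k$. The result follows from $E|J-(p+k)|\le E(Y-J)+E|Y-EY|$. ∎
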